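# On Bayesian Softmax-Gated Mixtures with Very Many Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a mixture-of-experts model with too many experts is generally expected to slow down estimation. In this paper, we show that heavy over-specification has the opposite effect in Bayesian softmax-gated Gaussian mixtures with the usual independent Gaussian priors on the gates. Let $n$ be the sample size and $K$ the number of fitted experts. First, if $K\gg(\log n)^2$ and $\log K\ll\sqrt n$, the posterior *condenses*: exactly the true number of experts stay active, and all the others together receive weight $n^{-1+o(1)}\log K$. We then show that, for $\log K\le n^{1/2-\varepsilon}$, the active experts satisfy a Bernstein–von Mises theorem with the efficient covariance of the exactly-specified model. This covers linear experts with unknown variances, and it requires no prior on the number of experts, no merging step and no hyperparameter that depends on $n$ or $K$. A single mean-field variational fit also recovers the number of experts. Finally, both ends of the range are sharp. For $K\ll(\log n)^2$ the redundant weight is at least $n^{-1/2-o(1)}$, and for $\log K\gg\sqrt n$ the posterior is inconsistent.

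## 1 Introduction

A mixture-of-experts (MoE) model describes the conditional law of a response by several simple experts, combined through input-dependent weights (Jacobs et al., 1991). The weights are most often a softmax of linear scores. The number of experts that the data require is rarely known, and current architectures use very many of them (Shazeer et al., 2017).

Bariletto, Nguyen, Ho and Rinaldo (2026) developed an asymptotic theory for the Bayesian version of this model. When the true number of experts $K^\star$ is known, they obtain the rate $(\log n/n)^{1/2}$ for the parameters. When only a fixed upper bound is known, their rate becomes $(\log n/n)^{1/4}$, under a second-order identifiability condition that excludes linear experts. They therefore caution against including many redundant experts, and they propose two ways of learning $K^\star$. One is a prior on the number of experts, shown to be consistent outside an unspecified null set. The other compares variational fits of several sizes and is supported by simulations.

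This leaves open what the posterior does when the model really does contain many redundant experts. In this paper, we answer that question for a class of priors that includes the one in their simulations: independent experts, Gaussian gates, Gaussian regression coefficients and inverse-gamma variances. We hold the law of each expert fixed and let the number of experts $K$ vary with $n$. The answer is not monotone in $K$.

| Number of fitted experts, $K>K^\star$ | Behavior of the posterior |
|---|---|
| $K\ll\log n$ | all $K$ experts stay active |
| $K\ll(\log n)^2$ | redundant weight at least $n^{-1/2-o(1)}$ |
| $K\gg(\log n)^2$ and $\log K\ll\sqrt n$ | exactly $K^\star$ active experts, redundant weight $n^{-1+o(1)}\log K$ |
| $K\gg(\log n)^2$ and $\log K\le n^{1/2-\varepsilon}$ | in addition, an efficient Gaussian limit at rate $n^{-1/2}$ |
| $\log K\gg\sqrt n$ | no active expert, and the density converges to the prior mean |

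For example, a model with $K=n$ experts estimates the true experts as precisely, asymptotically, as a model that is told $K^\star$.

The reason is that the softmax denominator is a sum of $K$ log-normal terms. When $K$ is large, moving most of the experts is too costly under the prior, so they form a background of size about $K$ that does not fit the data. The cheapest remedy is to lift a few gate biases to a height of about $\log(Kn)$, which makes the background almost invisible in $n$ observations. Each lift costs a multiple of $\log^2(Kn)$ in log prior probability, so the posterior makes as few lifts as it can. Width thus turns an ordinary Gaussian prior into a strong penalty on the number of active experts.

**Plan of the article.** Section 2 reviews related work, and Section 3 fixes the notation and assumptions. Section 4 states the condensation theorem. Section 5 treats parameter estimation, and Section 6 treats model selection by variational inference. Section 7 shows that the range of $K$ is sharp, and Section 8 concludes. All proofs are in Appendix A.

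## 2 Related literature

For a fixed number of components, over-specification slows down parameter estimation because several fitted components can share one true component. With Gaussian kernels of unknown variance, the rates are governed by polynomial systems, both for ordinary mixtures (Ho and Nguyen, 2016) and for softmax-gated linear experts (Nguyen, Nguyen and Ho, 2023). Zhang and Zhang (2026) recently solved these systems. For location-scale mixtures with $M-1$ redundant components, the resulting exponent is $1/(4M)$. They also show that replicating all experts in a synchronized way leaves a softmax MoE density unchanged. Closeness of densities alone therefore cannot give results like ours, and our proofs use the prior to exclude such configurations. On order selection, Mendes (2026) proves consistency of a BIC-type rule for a class of MoE regressions with $o(\log n)$ candidate orders.

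The closest Bayesian precedent is Rousseau and Mengersen (2011). For a fixed number of components and under strong identifiability, they show that Dirichlet weights with a small parameter empty the redundant components at a rate close to $n^{-1/2}$. Wang and Yang (2024) prove a variational counterpart, together with consistency of selection by the evidence lower bound. Other routes to nearly parametric rates place a prior on the number of components or merge components after fitting (Guha, Ho and Nguyen, 2021; Ohn and Lin, 2023). For Dirichlet process mixtures, the number of clusters is inconsistent (Miller and Harrison, 2014), and Ascolani (2026) shows that logarithmically many components are needed to leave a remainder polynomially smaller than $n^{-1/2}$. Our prior differs from all of these in that it empties nothing when $K$ is fixed. We know of no earlier result in which emptying, or efficiency, is produced by the growth of $K$ alone.

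The mechanism is related to the "single big jump" by which sums of heavy-tailed variables become large (Denisov, Dieker and Shneer, 2008), known in statistical physics as condensation (Evans, Majumdar and Zia, 2006). The failure at extreme width resembles that of wide mean-field Bayesian neural networks (Coker et al., 2022), although here it affects the exact posterior.

Our proofs borrow three standard devices. The first is the testing argument of Schwartz (1965), in the form given by Ghosal and van der Vaart (2017). The second is the passage from weak convergence to convergence of parameters, as in the sequential identifiability argument of Bariletto et al. (2026). The third is the transfer of exponential posterior bounds to variational approximations (Ray and Szabó, 2022).

## 3 Formal setup

Let $X$ be uniform on $\mathbb X=[-1,1]^d$, write $\mathbb E_X$ for its expectation, and put $\tilde x=(1,x)$. We allow $d=0$, which gives ordinary mixtures. Expert $k$ has a gate $\alpha_k=(\alpha_{0k},\alpha_{1k})\in\mathbb R\times\mathbb R^d$, consisting of a bias and a slope, and a parameter $\eta_k=(\beta_k,\sigma_k^2)\in\mathbb B\times(0,\infty)$, where $\mathbb B\subseteq\mathbb R^p$ is closed. A configuration $G=(\alpha_k,\eta_k)_{k\le K}$ defines

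$$
f_G(y\mid x)=\sum_{k=1}^K w_k(x)\,\phi_{\eta_k}(y\mid x),\qquad w_k(x)=\frac{e^{\alpha_k^\top\tilde x}}{Z_G(x)},\qquad Z_G(x)=\sum_{k=1}^K e^{\alpha_k^\top\tilde x},
$$

where $\phi_\eta(y\mid x)=\mathcal N(y\mid E(x,\beta),\sigma^2)$. We write $g_G$ for the joint density of $(X,Y)$ and $P_G$ for its law.

The data $(X_i,Y_i)_{i\le n}$ are i.i.d. from $g^\star=g_{G^\star}$, where $G^\star$ is fixed and has $K^\star$ experts. By translation invariance of the softmax we take $\alpha^\star_{K^\star}=0$. The fitted model has $K=K_n$ experts, prior $\Pi$ and posterior $\Pi_n$. Limits of random quantities are in probability under the true law.

### 3.1 Active experts and redundant load

The *load* of expert $k$ is $\bar w_k=\mathbb E_X w_k(X)$. The expert is *active* if $\bar w_k>n^{-1/2}$, and $\kappa_n(G)$ denotes the number of active experts. The *redundant load* $R(G)$ is the total load outside the $K^\star$ most loaded experts.

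The exactly-specified model is parametrized by

$$
\theta=(\gamma_1,\dots,\gamma_{K^\star-1},\eta_1,\dots,\eta_{K^\star}),
$$

where $\gamma_j$ is the $j$th gate and $\gamma_{K^\star}=0$. Its conditional density is $f_\theta$, and the true value is $\theta^\star$. Any ordered list of experts $k_1,\dots,k_{K^\star}$ of $G$ defines such a vector, with $\gamma_j=\alpha_{k_j}-\alpha_{k_{K^\star}}$.

If $\kappa_n(G)=K^\star$, let $\theta(G)$ be the vector defined by the active experts, listed in the order that brings it closest to $\theta^\star$. The truth is used here only to name the labels. If $\kappa_n(G)\ne K^\star$, set $\theta(G)=0$.

### 3.2 Basic assumptions

The following three assumptions are in force throughout.

**Assumption 1.** The function $E$ is continuous, and it is Lipschitz in $\beta$ uniformly in $x$. If $\beta\neq\beta'$, then $E(x,\beta)\ne E(x,\beta')$ for almost every $x$. If $\mathbb B$ is unbounded, then $|E(X,\beta)|\to\infty$ in probability as $\|\beta\|\to\infty$.

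**Assumption 2.** The $\eta_j^\star$ are distinct, and each $\beta_j^\star$ is interior to $\mathbb B$. For $\beta$ near $\beta_j^\star$, the function $E$ has two $\beta$-derivatives that are continuous in $(x,\beta)$. For each $j$, the $p$ coordinates of $\nabla_\beta E(\cdot,\beta_j^\star)$ are linearly independent.

**Assumption 3.** Under $\Pi$, all $\alpha_k$ and $\eta_k$ are independent, with $\alpha_k\sim\mathcal N(0,\tau I_{d+1})$ and $\eta_k\sim\pi$. Neither $\tau$ nor $\pi$ depends on $n$ or $K$. The law $\pi$ has a density that is continuous and positive near each $\eta_j^\star$. For some $c,C>0$,

$$
\pi(\sigma^2\ge V)>0\ \text{ for all }V,\qquad \pi(\sigma^2<e^{-s})\le Ce^{-cs^2}\ \text{ for all }s\ge0 .
$$

The last part of Assumption 2 is the first-order strong identifiability condition of Bariletto et al. (2026). No second-order condition is needed.

**Example 1.** Linear experts $E(x,\beta)=\beta^\top\tilde x$ with $\mathbb B=\mathbb R^{d+1}$ satisfy Assumptions 1 and 2 at every truth with distinct experts. So do experts $\varphi(\beta^\top\tilde x)$ with $\varphi\in C^2$ and $\varphi'>0$, when $\mathbb B$ is a closed ball with the true values in its interior. For linear experts, Assumption 3 holds with Gaussian coefficients and inverse-gamma or log-normal variances.

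We call the model *wide* if

$$
K_n/(\log n)^2\to\infty\qquad\text{and}\qquad \log K_n/\sqrt n\to0. \tag{W}
$$

We also set

$$
L_n=\log(K_nn),\qquad T_n=L_n-\log L_n,\qquad \mathrm{LR}_n(G)=\prod_{i=1}^n\frac{g_G}{g^\star}(X_i,Y_i),\qquad \mathcal M_n=\int \mathrm{LR}_n\,d\Pi .
$$

Thus $\mathcal M_n$ is the marginal likelihood divided by the true likelihood.

## 4 Condensation of the posterior

Our first result determines the number of active experts, the load left to the others, and the marginal likelihood.

**Theorem 1.** *Assume (W). For every $\varepsilon>0$,*

$$
\Pi_n\Big(\kappa_n(G)=K^\star,\ \ L_n\,n^{-1-\varepsilon}\le R(G)\le L_n\,n^{-1+\varepsilon}\Big)\to1 .
$$

*Moreover,*

$$
\log\mathcal M_n=-\frac{K^\star T_n^2}{2\tau}+o_P(L_n\log n).
$$

The proof is in Appendix A.3. We note three consequences.

(i) *Model selection from one fit.* The number of active experts in a posterior draw is a consistent estimator of $K^\star$. This holds at every truth satisfying Assumption 2, with no exceptional null set.

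(ii) *Size of the redundant load.* If $K_n$ is polynomial in $n$, then $R(G)=n^{-1+o(1)}$. The redundant experts, however numerous, are expected to receive $n^{o(1)}$ out of $n$ inputs in total.

(iii) *The price of width.* The leading term of $\log\mathcal M_n$ does not involve the number of parameters. It charges $T_n^2/(2\tau)$ for each true expert, and $K_n$ enters only through its logarithm.

## 5 Parameter and expert estimation

Let $\ell_n(\theta)=\sum_i\log f_\theta(Y_i\mid X_i)$ be the log-likelihood of the exactly-specified model. Let $W_n=n^{-1/2}\nabla\ell_n(\theta^\star)$, and let $\mathcal I$ be the Fisher information at $\theta^\star$. The proof below shows that $\mathcal I$ is nonsingular.

**Theorem 2.** *Assume (W).*

*(a) For every $\varepsilon>0$, we have $\Pi_n\big(\|\theta(G)-\theta^\star\|\le n^{-1/2+\varepsilon}\big)\to1$.*

*(b) If also $\log K_n\le n^{1/2-\varepsilon_0}$ for some $\varepsilon_0\in(0,1/2)$ and all large $n$, then*

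$$
\sup_A\Big|\Pi_n\big(\sqrt n\,(\theta(G)-\theta^\star)\in A\big)-\mathcal N\big(\mathcal I^{-1}W_n,\mathcal I^{-1}\big)(A)\Big|\to0,
$$

*where the supremum is over Borel sets.*

The proof is in Appendix A.4. Part (b) has the following consequences.

(i) *Efficiency.* The covariance $\mathcal I^{-1}$ is the information bound when $K^\star$ is known. Posterior quantile intervals for the coordinates of $\theta$ have asymptotically exact coverage and efficient length.

(ii) *Parameters and experts.* Near $\theta^\star$, the distance $\|\theta(G)-\theta^\star\|$ is comparable to the Voronoi loss $\mathcal L_1$ of Bariletto et al. (2026), computed on the active experts with normalized gates. This is the loss they use for the exactly-specified case. It contracts at rate $n^{-1/2}$, and so do the expert functions $E(\cdot,\beta_j)$.

(iii) *Densities.* For $\theta(G)$ near $\theta^\star$, we have $\|g_G-g^\star\|_1\lesssim\|\theta(G)-\theta^\star\|+R(G)$. The full density, with all $K_n$ experts retained, therefore contracts in $L^1$ at rate $n^{-1/2}$.

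## 6 Model selection by variational inference

Up to a term that depends only on the data, the evidence lower bound (ELBO) of a law $q$ on configurations is

$$
\mathcal E_n(q)=\mathbb E_q\log\mathrm{LR}_n(G)-\mathrm{KL}(q\,\|\,\Pi).
$$

Let $\mathcal Q_n$ be one of the following families.

1. All laws under which the $K_n$ experts are independent.
2. All laws with independent scalar coordinates, provided $\pi$ is a product measure.
3. All Gaussian laws with independent coordinates for $(\alpha_k,\beta_k,\log\sigma_k^2)_{k\le K_n}$, provided $\Pi$ is itself such a law.

**Theorem 3.** *Assume (W), and let $\hat q_n$ satisfy $\mathcal E_n(\hat q_n)\ge\sup_{q\in\mathcal Q_n}\mathcal E_n(q)-o_P(L_n\log n)$. For every $\varepsilon>0$,*

$$
\hat q_n\Big(\kappa_n(G)=K^\star,\ \ L_nn^{-1-\varepsilon}\le R(G)\le L_nn^{-1+\varepsilon},\ \ \|\theta(G)-\theta^\star\|\le\sqrt{L_n\log n/n}\Big)\to1 .
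$$

The proof is in Appendix A.5. One ELBO maximization in a wide model thus selects $K^\star$, without any comparison between model sizes. For polynomial $K_n$, it also estimates the parameters at rate $\log n/\sqrt n$.

## 7 Too few and too many experts

Neither half of (W) can be relaxed in order of magnitude. We begin with narrow models.

**Theorem 4.** *Let $K_n>K^\star$ and $\varepsilon>0$.*

*(a) If $K_n=o(\log n)$, then $\Pi_n\big(\min_{k,x}w_k(x)\ge n^{-\varepsilon}\big)\to1$. In particular, $\Pi_n(\kappa_n(G)=K_n)\to1$.*

*(b) If $K_n=o((\log n)^2)$, then $\Pi_n\big(R(G)\ge n^{-1/2-\varepsilon}\big)\to1$.*

The proof is in Appendix A.6. As $K_n$ crosses $(\log n)^2$, the redundant load therefore falls from at least $n^{-1/2-o(1)}$ to $n^{-1+o(1)}$.

At the other end, lifting even one expert costs more than the whole sample can repay. Let $\bar f=\int\phi_\eta\,\pi(d\eta)$ be the prior mean of $f_G$, and let $\bar g$ be the corresponding joint density.

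**Theorem 5.** *If $\log K_n/\sqrt n\to\infty$, then for every $\varepsilon>0$,*

$$
\Pi_n\big(\kappa_n(G)=0,\ \ \|g_G-\bar g\|_1\le\varepsilon\big)\to1 .
$$

*Moreover $\bar g\ne g^\star$, so the posterior is inconsistent.*

The proof is in Appendix A.7.

## 8 Discussion

With fixed independent priors and Gaussian gates, a softmax MoE keeps every expert active when it is slightly too large. It keeps exactly the right number when it is much too large, and it stops learning once $\log K$ is of larger order than $\sqrt n$.

### 8.1 Implications

Rates derived for fixed $K$ do not predict the behavior of wide Bayesian models. When $K^\star$ is unknown, one valid strategy is to fit a single wide model and read off the active experts. For this to work, the gate biases must be unbounded. On a compact gate space every weight is of order $1/K$, so condensation is impossible.

The results also connect dense and sparse routing. A posterior draw from the dense model is within $2R(G)$, in $L^1$, of the model that keeps only its $K^\star$ most loaded experts.

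### 8.2 Limitations and future directions

First, Theorem 4 locates the threshold for the redundant load but not for the active count. We do not know for which $K_n$ between $\log n$ and $(\log n)^2$ the count $\kappa_n(G)$ becomes consistent.

Second, our proof detects the background through experts whose variance is much larger than the true variances. It does not cover priors with bounded variances, or misspecified data with heavy tails.

Third, Theorem 3 concerns near-global maximizers of the ELBO, and says nothing about how to find them. It also requires the variational family to contain the prior. An inverse-gamma prior is therefore covered for the exact posterior and for the first two families, but not for the Gaussian family.

# Appendices

## A Proofs

### A.1 Notation and tools

Write $r=K^\star$, and drop the index $n$ from $K$, $L$ and $T$. Put

$$
\Lambda=\frac{rT^2}{2\tau},\qquad e_0=(1,0,\dots,0),\qquad D=\sqrt{d+1},
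$$

so that $|\alpha^\top\tilde x|\le D\|\alpha\|$. Stars mark true quantities. Positive constants $c,C$ may change from line to line and may depend on fixed auxiliary parameters, but never on $n$, $K$ or $G$. Inequalities are asserted for large $n$. For some $c_\star>0$ and all $y$,

$$
f^\star(y\mid x)\le Ce^{-c_\star y^2},\qquad P^\star(|Y|>|y|)\le Ce^{-c_\star y^2}. \tag{1}
$$

**Upper bounds.** Let $\mathcal M_n(A)=\int_A\mathrm{LR}_n\,d\Pi$, so that $\Pi_n(A)=\mathcal M_n(A)/\mathcal M_n$. Suppose the data events $\mathcal T_n$ have true probability tending to one. By Fubini's theorem and Markov's inequality,

$$
\mathcal M_n(A_n)=O_P\Big(\int_{A_n}P_G^n(\mathcal T_n)\,\Pi(dG)\Big). \tag{2}
$$

In particular, $\mathcal M_n(A_n)=O_P(\Pi(A_n))$.

Fix a bounded function $\psi$ and $u>0$. Let $\mathcal T_n$ be the event that the sample mean of $\psi$ is within $u/2$ of $P^\star\psi$. Hoeffding's inequality and (2) give

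$$
\mathcal M_n\big(|P_G\psi-P^\star\psi|>u\big)=O_P(e^{-cn}). \tag{3}
$$

The same bound follows for the complement of any weak neighborhood of $P^\star$.

We also use the chi-squared tail bound. For a fixed finite set $S$ of indices, $\Pi(\sum_{k\in S}\|\alpha_k\|^2\ge u)\le e^{-(1-o(1))u/(2\tau)}$ as $u\to\infty$.

**Lower bounds.** For every $q$, we have $\log\mathcal M_n-\mathcal E_n(q)=\mathrm{KL}(q\|\Pi_n)\ge0$. The positive part of $\log\mathrm{LR}_n(G)$ has mean at most $1$, so its negative part has mean at most $1+n\mathrm{KL}(g^\star\|g_G)$. Hence, for nonrandom $q_n$,

$$
\log\mathcal M_n\ge\mathcal E_n(q_n)\ge-\mathrm{KL}(q_n\|\Pi)-O_P\big(1+n\,\mathbb E_{q_n}\mathrm{KL}(g^\star\|g_G)\big). \tag{4}
$$

If $G$ and $G'$ have the same number of experts, the log-sum inequality gives

$$
\mathrm{KL}(g_{G'}\|g_G)\le2D\max_k\|\alpha_k-\alpha_k'\|+\max_k\sup_x\mathrm{KL}\big(\phi_{\eta_k'}(\cdot\mid x)\,\|\,\phi_{\eta_k}(\cdot\mid x)\big). \tag{5}
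$$

### A.2 Two lemmas

**Lemma 1.** *Under (W), there is a nonrandom $q_n\in\mathcal Q_n$ with $\log\mathcal M_n\ge\mathcal E_n(q_n)\ge-\Lambda-O_P(L)$.*

*Proof.* Let the experts be independent under $q_n$. For $j\le r$, expert $j$ is uniform on the cube of side $1/n$ centered at $(\alpha_j^\star+Te_0,\eta_j^\star)$. For the Gaussian family, use instead independent normal coordinates with the corresponding centers and standard deviation $1/n$. All other experts follow the prior. Then $\mathrm{KL}(q_n\|\Pi)\le\Lambda+CL$.

Let $G_0$ consist of the first $r$ experts. Since $f_G\ge f_{G_0}Z_{G_0}/Z_G$,

$$
\mathrm{KL}(g^\star\|g_G)\le\mathrm{KL}(g^\star\|g_{G_0})+\mathbb E_X\frac{Z_G-Z_{G_0}}{Z_{G_0}} .
$$

By (5) and the Lipschitz property of $E$, the first term has $q_n$-mean at most $C/n$. By independence, the second has $q_n$-mean at most $CKe^{-T}=CL/n$. Now apply (4). ∎

**Lemma 2.** *Fix an integer $m\ge r$, a number $\rho>0$ and a ball $N$ centered at $\theta^\star$. There are a weak neighborhood $U$ of $P^\star$ and constants $u_0,c>0$ with the following property. Let $G$ have any number of experts. Suppose that $P_G\in U$ and that a set $S$ of at most $m$ experts has total load at least $1-u_0$. Then $S$ contains distinct $k_1,\dots,k_r$ with*

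$$
\mathbb E_X\big[w_{k_j}(X)\mathbf 1\{\|X\|\le\rho\}\big]\ge c\qquad(j\le r).
$$

*If $m=r$, then some ordering of $S$ defines a vector $\theta\in N$.*

*Proof.* Take $c=(2m)^{-1}\min_j\mathbb E_X[w_j^\star\mathbf 1\{\|X\|\le\rho\}]$. If no $U$ and $u_0$ work, there are counterexamples $G^{(i)}$ for which $P_{G^{(i)}}\to P^\star$ weakly and the load of $S$ tends to one. After relabeling and passing to a subsequence, $S$ is fixed and the following hold for each $k\in S$:

- $w_k^{(i)}$ converges weak-$*$ in $L^\infty(\mathbb X)$ to some $w_k$;
- either $\eta_k^{(i)}$ converges to some $\eta_k\in\mathbb B\times[0,\infty)$, or $\|\eta_k^{(i)}\|\to\infty$.

Let $S'$ be the set of indices for which $\eta_k^{(i)}$ converges. Let $\psi$ be continuous with compact support. For $k\in S'$, the function $x\mapsto\int\psi\,\phi_{\eta_k^{(i)}}\,dy$ converges in $L^1(\mathbb X)$ to the integral of $\psi$ under $\mathcal N(E(x,\beta_k),\sigma_k^2)$. For $k\in S\setminus S'$ it converges to zero in $L^1(\mathbb X)$, by Assumption 1. Testing against products $h(x)\psi(y)$, with $h$ continuous and $\psi$ in a countable dense family, gives

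$$
\sum_{k\in S'}w_k(x)\,\mathcal N(E(x,\beta_k),\sigma_k^2)=\sum_{j\le r}w_j^\star(x)\,\mathcal N(E(x,\beta_j^\star),\sigma_j^{\star2})\quad\text{for a.e. }x .
$$

Distinct normal laws, point masses included, are linearly independent. For almost every $x$, distinct parameters in this finite list give distinct laws. Hence

$$
\sum_{k\in S':\,\eta_k=\eta_j^\star}w_k=w_j^\star\quad\text{a.e., for each }j\le r.
$$

These $r$ groups of indices are disjoint, and each contains some $k$ with $\mathbb E_X[w_k\mathbf 1\{\|X\|\le\rho\}]\ge2c$. So the first conclusion holds for large $i$.

If $m=r$, the groups are singletons. We may then assume that $\eta_j^{(i)}\to\eta_j^\star$ and $w_j=w_j^\star$. Put $\gamma_j^{(i)}=\alpha_j^{(i)}-\alpha_r^{(i)}$, so that

$$
w_j^{(i)}=e^{\gamma_j^{(i)\top}\tilde x}\,w_r^{(i)} .
$$

If $\gamma_j^{(i)}$ were unbounded, then along a subsequence $w_j^{(i)}$ or $w_r^{(i)}$ would tend to zero on a set of positive measure. This is impossible because the true weights are positive. Any limit point $\gamma_j$ therefore satisfies $w_j^\star=e^{\gamma_j^\top\tilde x}w_r^\star$, which gives $\gamma_j=\alpha_j^\star$. So the second conclusion also holds for large $i$, a contradiction. ∎

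### A.3 Proof of Theorem 1

For an ordered list $\mathbf k=(k_1,\dots,k_r)$ of distinct indices, write $G$ as $(\theta,t,\zeta)$. Here $\theta$ is the vector defined by $\mathbf k$, the reference gate is $t=(t_0,t_1)=\alpha_{k_r}$, and $\zeta$ collects the remaining experts. This change of variables is linear with unit Jacobian. Define

$$
\omega(t,\zeta)=\sup_x\sum_{k\notin\mathbf k}e^{(\alpha_k-t)^\top\tilde x}(1+\sigma_k^{-1}).
$$

Fix $\varepsilon\in(0,1/8]$ and a sufficiently small ball $N$ centered at $\theta^\star$. Let $\mathcal C_{\mathbf k}$ be the set on which $\theta\in N$ and

$$
\|t\|\le2L,\qquad\omega(t,\zeta)\le Ln^{-1+\varepsilon},\qquad\max_{k\notin\mathbf k}\sup_xe^{(\alpha_k-t)^\top\tilde x}\le n^{-1/2}. \tag{6}
$$

On $\mathcal C_{\mathbf k}$, the experts in $\mathbf k$ have weights bounded away from zero, and all other experts are inactive. Thus $\kappa_n(G)=r$ and $R(G)\le\omega$. Since $N$ is small and the $\eta_j^\star$ are distinct, we also have $\theta(G)=\theta$, and the sets $\mathcal C_{\mathbf k}$ are disjoint. Let $\mathcal C$ be their union.

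Call a sequence of sets $A_n$ *negligible* if $\mathcal M_n(A_n)=O_P(e^{-\Lambda-cL\log n})$ for some $c>0$.

**Proposition 1.** *Under (W), the set $\mathcal C^c\cup\{R<Ln^{-1-\varepsilon}\}$ is negligible, and $\log\mathcal M_n\le-\Lambda+o_P(L\log n)$.*

By Lemma 1, negligible sets satisfy

$$
\Pi_n(A_n)\le e^{-cL\log n}\quad\text{with probability tending to one.} \tag{7}
$$

Theorem 1 therefore follows from Proposition 1 and Lemma 1.

*Proof of Proposition 1.* We discard finitely many negligible sets in turn. Under (W) we have $L^2=o(n)$, $L^2=o(K)$, $\log n\le L$ and $L/2\le T\le L$. A set is therefore negligible if its $\mathcal M_n$-measure is $O_P(e^{-cn})$, $O_P(e^{-cK})$ or $O_P(e^{-(r/(2\tau)+c)L^2})$.

Let $s_k=\max\{\|\alpha_k\|,-\log\sigma_k^2\}$. By Assumption 3, $\Pi(s_k>s)\le Ce^{-c_0s^2}$ for some $c_0\in(0,1/(2\tau)]$. Choose $\delta>0$, then $\rho\in(0,\delta)$, and then $V$, so that

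$$
\delta\le\frac1{8D},\qquad(4+2D)\delta\le\varepsilon,\qquad\frac{4r\rho}{\tau}<c_0\delta^2,\qquad V=\frac4{c_\star\rho}.
$$

These choices imply $8r\rho<\delta^2$.

**Step 1 – Most experts are typical for the prior.** Define the exceptional experts and the broad experts by

$$
S=\{k:s_k>\delta L\},\qquad B=\{k:\|\alpha_k\|\le1,\ \sigma_k^2\ge V\}.
$$

We claim that, for a fixed integer $m\ge r$ and outside a negligible set,

$$
|S|\le m,\qquad|B|\ge cK,\qquad\sum_{k\notin S}e^{D\|\alpha_k\|}(1+\sigma_k^{-1})\le CK+e^{2D\delta L}. \tag{8}
$$

The first bound fails with prior probability at most $(CKe^{-c_0\delta^2L^2})^{m+1}$, which is small enough when $m$ is large. The second fails with prior probability at most $e^{-cK}$, by Hoeffding's inequality.

For the third, let $\xi_k=\mathbf 1\{k\notin S\}e^{D\|\alpha_k\|}(1+\sigma_k^{-1})$. These variables are i.i.d., have bounded mean, and are at most $\bar\xi=2e^{(D+1/2)\delta L}$. Since $e^u\le1+2u$ on $[0,1]$, Chernoff's bound gives

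$$
\Pi\Big(\sum_k\xi_k>2K\,\mathbb E\xi_1+\bar\xi L^3\Big)\le e^{-L^3}.
$$

Finally, $\bar\xi L^3\le e^{2D\delta L}$. The claim now follows from (2).

**Step 2 – The softmax denominator is large.** Put

$$
J=K\,\mathbb E_X[1/Z_G(X)].
$$

Each $k\in B$ has load at least $e^{-D}J/K$. A normal variable with variance at least $V$ exceeds $y\ge0$ in absolute value with probability at least $ce^{-y^2/V}$, whatever its mean. Hence

$$
\sum_{k\in B}\bar w_k\ge cJ,\qquad P_G(|Y|>y)\ge cJe^{-y^2/V}. \tag{9}
$$

Let $\mathcal T_n=\{\max_iY_i^2\le2\log n/c_\star\}$. Its true probability tends to one by (1), while (9) gives

$$
P_G^n(\mathcal T_n)\le\exp(-cn^{1-\rho/2}J). \tag{10}
$$

By (2), we may discard $\{J>L^2n^{-1+\rho}\}$. Since $Kn=e^L$, what remains satisfies

$$
J/K\le e^{-(1-3\rho/2)L}. \tag{11}
$$

Next fix $y>0$. By (1) and (3), we may assume that $P_G(|Y|>y)\le2Ce^{-c_\star y^2}$. Since $1/V\le c_\star/2$, (9) then gives $J\le Ce^{-c_\star y^2/2}$, with $C$ independent of $y$. So we may also assume that $J$ is below any prescribed positive constant.

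**Step 3 – Exactly $r$ experts are lifted.** By (8) and (11), the load outside $S$ is at most

$$
(CK+e^{2D\delta L})J/K\le CJ+e^{-L/2},
$$

which is as small as we wish. By (3), we may assume that $P_G$ lies in any given weak neighborhood of $P^\star$. Lemma 2 then gives distinct $k_1,\dots,k_r\in S$, and each such index $k$ satisfies

$$
c\le\mathbb E_X[w_k\mathbf 1\{\|X\|\le\rho\}]\le e^{\alpha_{0k}+\rho\|\alpha_{1k}\|}\,J/K .
$$

By (11),

$$
\alpha_{0k}+\rho\|\alpha_{1k}\|\ge(1-2\rho)L. \tag{12}
$$

The Cauchy–Schwarz inequality now gives $\|\alpha_k\|^2\ge(1-6\rho)L^2$.

Suppose that $S$ contains a further index. By independence and a union bound, such configurations have prior probability at most

$$
K^{r+1}\exp\Big\{-\Big(\frac{r(1-6\rho)}{2\tau}+c_0\delta^2-o(1)\Big)L^2\Big\}.
$$

They are negligible, because $K\le e^L$ and $3r\rho/\tau<c_0\delta^2$.

Suppose next that one of $k_1,\dots,k_r$, say $k$, has $\|\alpha_k-Le_0\|>\delta L$. Then $\|\alpha_k\|^2\ge(1+\delta^2-8\rho)L^2$. This is trivial if $\|\alpha_k\|>2L$. Otherwise (12) gives $\alpha_{0k}\ge(1-4\rho)L$, and the bound follows from

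$$
\|\alpha_k\|^2=\|\alpha_k-Le_0\|^2+2L\alpha_{0k}-L^2 .
$$

Consequently $\sum_j\|\alpha_{k_j}\|^2\ge(r+\delta^2-8r\rho)L^2$, and these configurations are negligible too.

We are left with

$$
S=\{k_1,\dots,k_r\},\qquad\|\alpha_{k_j}-Le_0\|\le\delta L\quad(j\le r).
$$

By Lemma 2 with $m=r$, we may order $S$ as a list $\mathbf k$ with $\theta\in N$. We have $\|t\|\le2L$. For $k\notin S$,

$$
(\alpha_k-t)^\top\tilde x\le-(1-2D\delta)L\le-\tfrac12\log n .
$$

This gives the first and third conditions in (6).

**Step 4 – The height of the lift.** We have $e^{t^\top\tilde x}\ge e^{(1-D\delta)L}\ge e^{2D\delta L}$. Together with (8) and $\theta\in N$, this gives $Z_G(x)\le C(K+e^{t^\top\tilde x})$. The event $t_1^\top X\le-\|t_1\|_1/2$ has probability at least $4^{-d}$. Therefore

$$
J\ge c\min\{1,\,Ke^{-t_0+\|t_1\|_1/2}\}.
$$

By Step 2 we may assume that $J<\min\{c,1\}$. The $r$ lifted biases differ by a bounded amount, so

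$$
\min_{j\le r}\alpha_{0k_j}\ge\log(K/J)+\tfrac12\|t_1\|_1-C. \tag{13}
$$

For every real $u$, convexity gives $(T+u)_+^2\ge T^2+2Tu$. Hence

$$
\Pi(\text{at least }r\text{ biases are}\ge T+u)\le K^re^{-r(T+u)_+^2/(2\tau)}\le e^{-\Lambda-rTu/\tau+rL}. \tag{14}
$$

We combine (13) and (14) three times.

First, since $J\le1$, the lifted biases are at least $T-\log n-C$. The remaining configurations therefore have prior probability at most $e^{-\Lambda+CL\log n}$. If $J>Ln^{-1+\delta}$, then (10) gives $P_G^n(\mathcal T_n)\le\exp(-cLn^{\delta/2})$. By (2), we may discard $\{J>Ln^{-1+\delta}\}$.

Second, we now have $\log(K/J)\ge T-\delta\log n$. The remaining prior probability is thus at most $\exp\{-\Lambda+(r\delta/\tau)L\log n+CL\}$. Since $\delta$ can be taken arbitrarily small, (2) proves the upper bound on $\log\mathcal M_n$.

Third, suppose that $J<Ln^{-1-\delta}$ or $\|t_1\|_1>4\delta\log n$. In either case the lifted biases are at least $T+\delta\log n-C$, so these configurations are negligible.

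On what remains, (8), (13) and the inequality $e^{2D\delta L}\le Kn^{2D\delta}$ give

$$
\omega\le CKn^{2D\delta}e^{-t_0+\|t_1\|_1}\le Cn^{2D\delta}Je^{\|t_1\|_1/2}\le CLn^{-1+(3+2D)\delta}\le Ln^{-1+\varepsilon}.
$$

So $G\in\mathcal C_{\mathbf k}$. The sets $B$ and $S$ are disjoint, so (9) gives $R(G)\ge cJ\ge Ln^{-1-\varepsilon}$. ∎

### A.4 Proof of Theorem 2

The conditions in (6) do not involve $\theta$. We condition on $\mathcal C_{\mathbf k}$ and on $(t,\zeta)$, and prove bounds that are uniform in $\mathbf k$ and in all $(t,\zeta)$ satisfying (6).

**Step 1 – Regularity of the exactly-specified model.** Suppose that a directional derivative of $f_\theta$ at $\theta^\star$ vanishes almost everywhere. Denote the direction by $(\dot\gamma_j,\dot\beta_j,\dot v_j)_{j\le r}$, with $\dot\gamma_r=0$. Writing $\phi_j=\phi_{\eta_j^\star}$ and $\mu$ for the mean argument, we get

$$
\sum_jw_j^\star\Big[\Big(\dot\gamma_j-\sum_lw_l^\star\dot\gamma_l\Big)^{\!\top}\tilde x\;\phi_j+\dot\beta_j^\top\nabla_\beta E(x,\beta_j^\star)\,\partial_\mu\phi_j+\dot v_j\,\partial_{\sigma^2}\phi_j\Big]=0 .
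$$

For almost every $x$, this is a sum of polynomials in $y$ multiplied by distinct Gaussian densities. Comparing growth as $y\to\infty$ shows that each polynomial vanishes. The three terms in a bracket have degrees $0$, $1$ and $2$, so their coefficients vanish separately. Thus $\dot v_j=0$, and $\dot\beta_j=0$ by Assumption 2. All $\dot\gamma_j$ are equal, and hence zero. So $\mathcal I$ is nonsingular.

Near $\theta^\star$, the Hessian of $\log f_\theta$ is continuous in $\theta$ and bounded by $C(1+y^4)$. By the uniform law of large numbers, $-n^{-1}\nabla^2\ell_n$ converges uniformly on $N$ to a continuous function that equals $\mathcal I$ at $\theta^\star$. For small $N$, with probability tending to one, its eigenvalues therefore lie in $[c,C]$ throughout $N$.

**Step 2 – The effect of the background.** Put

$$
Z_\theta=\sum_{j\le r}e^{\gamma_j^\top\tilde x}\ge1,\quad F_\theta=Z_\theta f_\theta,\quad z=\sum_{k\notin\mathbf k}e^{(\alpha_k-t)^\top\tilde x},\quad b=\sum_{k\notin\mathbf k}e^{(\alpha_k-t)^\top\tilde x}\phi_{\eta_k}.
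$$

Then $f_G=(F_\theta+b)/(Z_\theta+z)$. Both $b$ and $z$ are at most $\omega$ and do not depend on $\theta$. The conditional posterior density of $\theta$ on $N$ is proportional to $e^{\ell_n(\theta)+\Delta(\theta)}\prod_j\pi(\eta_j)$, where

$$
\Delta(\theta)=\sum_{i=1}^n\Big[\log\Big(1+\frac b{F_\theta}\Big)-\log\Big(1+\frac z{Z_\theta}\Big)\Big](X_i,Y_i)-\sum_{j<r}\frac{\|t+\gamma_j\|^2}{2\tau}.
$$

Near $\theta^\star$, we have $\|\nabla\log F_\theta\|\le C_1(1+y^2)$ and $\|\nabla\log Z_\theta\|\le C_1$. If $N$ has radius $\varrho$, it follows that $F_\theta\ge f^\star e^{-C_1\varrho(1+y^2)}$ on $N$. Also,

$$
\nabla\log\Big(1+\frac b{F_\theta}\Big)=-\frac{b}{F_\theta+b}\nabla\log F_\theta,\qquad\frac b{F_\theta+b}\le\Big(\frac\omega{F_\theta}\Big)^{1-\varepsilon}.
$$

Therefore

$$
\sup_N\|\nabla\Delta\|\le C\omega^{1-\varepsilon}\sum_iH(X_i,Y_i)+Cn\omega+CL,\qquad H=\frac{(1+y^2)e^{C_1\varrho(1+y^2)}}{(f^\star)^{1-\varepsilon}} .
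$$

Choose $\varrho<\varepsilon c_\star/C_1$. Then $P^\star H<\infty$ by (1). Since $\omega\le Ln^{-1+\varepsilon}$, we obtain

$$
\sup_N\|\nabla\Delta\|\le\Gamma_n=O_P(Ln^{2\varepsilon}),
$$

where $\Gamma_n$ does not depend on $(\mathbf k,t,\zeta)$.

**Step 3 – The local limit.** Let $h=\sqrt n(\theta-\theta^\star)$. Its conditional density is proportional to $e^{\Psi(h)}$, where

$$
\Psi(h)=\ell_n(\theta)-\ell_n(\theta^\star)+\Delta(\theta)-\Delta(\theta^\star)+\sum_j\log\frac{\pi(\eta_j)}{\pi(\eta_j^\star)} .
$$

Put

$$
a_n=1+\|W_n\|+\Gamma_n/\sqrt n=O_P(1+Ln^{2\varepsilon-1/2}).
$$

By Steps 1 and 2, with probability tending to one, $\Psi(h)\le-c\|h\|^2+a_n\|h\|+C$ on its whole domain, and $\Psi(h)\ge-Ca_n$ for $\|h\|\le1$. Integrating these bounds, and then averaging over $(\mathbf k,t,\zeta)$, gives

$$
\Pi_n\big(\sqrt n\|\theta(G)-\theta^\star\|>u\ \big|\ \mathcal C\big)\le e^{-cu^2}\qquad\text{for all }u\ge Ca_n. \tag{15}
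$$

Under (W), $a_n=O_P(n^{2\varepsilon})$. Take $u=n^{3\varepsilon}$. Since $\Pi_n(\mathcal C)\to1$ and $\varepsilon$ is arbitrary, part (a) follows.

For part (b), take $2\varepsilon<\varepsilon_0$. Then $\Gamma_n/\sqrt n\to0$ and $a_n=O_P(1)$. For every fixed $M$,

$$
\sup_{\|h\|\le M}\big|\Psi(h)-h^\top W_n+\tfrac12h^\top\mathcal Ih\big|\to0,
$$

uniformly in $(\mathbf k,t,\zeta)$. The conditional bounds behind (15) control the region $\|h\|>M$ with the same uniformity. Hence the total variation distance between the conditional law of $h$ and $\mathcal N(\mathcal I^{-1}W_n,\mathcal I^{-1})$ tends to zero, uniformly in $(\mathbf k,t,\zeta)$. Averaging over $(\mathbf k,t,\zeta)$ and using $\Pi_n(\mathcal C)\to1$ completes the proof. ∎

### A.5 Proof of Theorem 3

By Lemma 1 and Proposition 1,

$$
\mathrm{KL}(\hat q_n\|\Pi_n)=\log\mathcal M_n-\mathcal E_n(\hat q_n)=o_P(L\log n).
$$

We may assume that $\varepsilon\le1/8$. Let $A_n$ be the complement of the event in the theorem. Since $L\le\sqrt n$, we have $a_n=O_P(\sqrt L)$, so (15) applies with $u=\sqrt{L\log n}$. Together with (7), this gives $\Pi_n(A_n)\le e^{-cL\log n}$ with probability tending to one. The data-processing inequality for the partition $\{A_n,A_n^c\}$ now yields

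$$
\hat q_n(A_n)\le\frac{\mathrm{KL}(\hat q_n\|\Pi_n)+\log2}{-\log\Pi_n(A_n)}\to0 .
$$

This proves the theorem. ∎

### A.6 Proof of Theorem 4

**Part (a).** Replace the last true expert by $K-r+1$ copies, each with its bias lowered by $\log(K-r+1)$. This configuration has density $g^\star$. Let $q_n$ be uniform on the cube of side $1/n$ around it. Then $\mathrm{KL}(q_n\|\Pi)\le CK\log n$, and (5) gives $\mathrm{KL}(g^\star\|g_G)\le C/n$ on the cube. By (4), $\log\mathcal M_n\ge-o_P(\log^2n)$.

For fixed $\delta>0$, the event $\max_k\|\alpha_k\|>\delta\log n$ has prior probability at most $e^{-c\log^2n}$. By (2), its posterior probability tends to zero. Outside this event, every weight is at least $n^{-2D\delta}/K$. Taking $2D\delta<\varepsilon$ proves (a).

**Part (b).** By passing to subsequences and using (a), we may assume that $K\to\infty$.

We first bound $\mathcal M_n$ from below. Let the experts be independent under $q_n$. For $j\le r$, expert $j$ is uniform on the cube of side $1/n$ centered at $(\alpha_j^\star+\log(K\sqrt n)e_0,\eta_j^\star)$. Every other expert is uniform on a cube of small fixed side $\varrho$ centered at $(0,\eta_1^\star)$. Since $K=o(\log^2n)$,

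$$
\mathrm{KL}(q_n\|\Pi)\le(1+o(1))\frac{r\log^2n}{8\tau}.
$$

The last $K-r$ experts have total weight at most $Cn^{-1/2}$, and their densities are at most $Cf^\star e^{C\varrho(1+y^2)}$. The mixture of the first $r$ experts is within a factor $e^{C(1+y^2)/n}$ of $f^\star$. Hence

$$
f_G\ge\tfrac12f^\star e^{-C(1+y^2)/n},\qquad|f_G-f^\star|\le C'n^{-1/2}f^\star e^{C\varrho(1+y^2)},
$$

where $C$ does not depend on $\varrho$. For small $\varrho$, (1) gives

$$
\mathrm{KL}(g^\star\|g_G)\le\int\frac{(g_G-g^\star)^2}{g_G}=O(1/n).
$$

By (4),

$$
\log\mathcal M_n\ge-(1+o_P(1))\frac{r\log^2n}{8\tau}. \tag{16}
$$

Now fix a small $\rho>0$. By (2), (3) and (16), we may assume two things: $P_G$ lies in the neighborhood given by Lemma 2 with $m=r$, and at most $m'$ experts have $\|\alpha_k\|>\rho\log n$, where $m'$ is a large constant.

Suppose that $R(G)<n^{-1/2-\varepsilon}$, and let $S$ consist of the $r$ most loaded experts. Since $K\to\infty$, some $l\notin S$ has $\|\alpha_l\|\le\rho\log n$. Its load is at most $R(G)$, so

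$$
\mathbb E_X[1/Z_G]\le n^{-1/2-\varepsilon+D\rho}.
$$

As in the derivation of (12), Lemma 2 gives, for every $k\in S$,

$$
\alpha_{0k}+\rho\|\alpha_{1k}\|\ge(\tfrac12+\varepsilon-D\rho)\log n-C .
$$

For small $\rho$, all $r$ of these gates therefore have norm at least $\frac12(1+\varepsilon)\log n$. The prior probability of this is at most $\exp\{-(1-o(1))(1+\varepsilon)^2r\log^2n/(8\tau)\}$. By (2) and (16), its posterior probability tends to zero. ∎

### A.7 Proof of Theorem 5

By the law of large numbers, the following event has prior probability at least $1/2$: at least $cK$ experts lie in a fixed compact neighborhood of $(0,\eta_1^\star)$, and $\sum_ke^{D\|\alpha_k\|}\le CK$. On this event $f_G(y\mid x)\ge ce^{-Cy^2}$. Hence $\log\mathcal M_n\ge-O_P(n)$. Since $\log^2K/n\to\infty$, (2) shows that sets of prior probability at most $e^{-c\log^2K}$ have vanishing posterior probability.

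Outside such a set, every gate satisfies $\|\alpha_k\|\le\log K/(8D)$, and at least $cK$ gates have norm at most one. Then $Z_G\ge cK$ and $w_k\le CK^{-7/8}$, so no expert is active.

Define

$$
\xi_k(x,y)=\mathbf 1\Big\{\|\alpha_k\|\le\frac{\log K}{8D}\Big\}e^{\alpha_k^\top\tilde x}(\phi_{\eta_k}-\bar f)(y\mid x),\qquad\Xi=\mathbb E_X\int\Big|\frac1K\sum_k\xi_k\Big|\,dy .
$$

On the remaining configurations, $\|g_G-\bar g\|_1\le C\Xi$. Under the prior, the $\xi_k$ are i.i.d. and centered. Assumption 3 gives $\int\sigma^{-2}d\pi<\infty$, so at each $(x,y)$,

$$
\mathbb E_\Pi\Big|\frac1K\sum_k\xi_k\Big|\le C\min\{K^{-1/2},\bar f(y\mid x)\}.
$$

By dominated convergence, $\mathbb E_\Pi\Xi\to0$. Changing one expert changes $\Xi$ by at most $4K^{-7/8}$. McDiarmid's inequality therefore gives $\Pi(C\Xi>\varepsilon)\le e^{-cK^{3/4}}$, which proves the limit in the theorem.

Finally, for every $V$, the probability of $|Y|>y$ under $\bar g$ is at least $c\,\pi(\sigma^2\ge V)e^{-y^2/V}$. For $V>1/c_\star$ this is incompatible with (1), so $\bar g\ne g^\star$. ∎
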